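# The Last Iterate of String-Averaging Projected Subgradient Methods: The Strings Determine the Power of the Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study subgradient steps interlaced with string-averaging projections, and ask how large the objective error of the last iterate can be when nothing is known about the relative position of the constraint sets. For fixed strings and weights and step-size $1/\sqrt N$, the error after $N$ iterations is $O((\log N)^\beta/\sqrt N)$ in every Hilbert space, where $\beta\in[1,2)$ is computed from the strings and weights. This order is exact whenever the strings partition the constraints. Simultaneous projections give $\beta=1$, as the exact projection does, while cyclic projections onto $m\ge2$ sets give $\beta=2-2/m$. If the strings may change, or if the subgradients are normalized, then no uniform bound tending to zero exists, already in dimension five.

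**Keywords and phrases**: Cyclic projections, last iterate, numerical range, projected subgradient method, string-averaging, worst-case complexity.

**Mathematics Subject Classification**: 65K10, 90C25, 90C60

## 1 Introduction

**The problem**: Let $C_1,\dots,C_m$ be closed convex subsets of a real Hilbert space $H$ with nonempty intersection $C$, and let $\phi:H\to\mathbb R$ be convex. To minimize $\phi$ over $C$, the Projected Subgradient Method (PSM) iterates $x^{k+1}=P_C(x^k-\alpha_ks^k)$ with $s^k\in\partial\phi(x^k)$. The String-Averaging Projected Subgradient Method (SA-PSM) of Censor and Zaslavski [6] iterates
$$x^{k+1}=P_{\Omega_k,w_k}\big(x^k-\alpha_ks^k/\|s^k\|\big),\tag{1}$$
where $P_{\Omega_k,w_k}$ is a weighted average of products of projections onto the individual sets. In finite dimensions, under a boundedness assumption and with diminishing nonsummable step-sizes, [6, Theorem 9] gives an integer $K$ beyond which every iterate is nearly optimal.

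**Motivation**: The integer $K$ comes from compactness and depends on how the sets intersect. For PSM, in contrast, the last-iterate objective error has a bound that involves neither the shape of $C$ nor the dimension. We ask: *does such a bound survive when $P_C$ is replaced by string-averaging, and does its order depend on the strings?*

**Contribution**: We attach an angle $\theta\in[0,\pi/2)$ to each choice of strings and weights and put $\beta=1+2\theta/\pi$. For fixed strings and weights, unnormalized subgradients and a constant step-size $\alpha$, Theorem 5 bounds the last-iterate error by a constant times
$$\frac{D^2}{\alpha N}+\alpha G^2(\log N)^\beta .$$
Here $D$ bounds the distance from the iterates to a solution and $G$ is a Lipschitz constant of $\phi$. Theorem 9 gives a matching lower bound when the strings partition the constraints. For $\alpha=D/(G\sqrt N)$ the worst-case errors have the following orders, in units of $GD/\sqrt N$.

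| Feasibility step | Worst-case error |
|---|---|
| exact projection (known, see [15]) | $\log N$ |
| simultaneous projections | $\log N$ |
| cyclic projections onto $m\ge2$ sets | $(\log N)^{2-2/m}$ |
| two or more disjoint strings of length $q$ | $(\log N)^{2-2/(q+1)}$ |

Theorem 11 explains why we fix the strings and drop the normalization in (1). Either feature alone permits an error of $1/4$ at arbitrarily late iterations. In particular, the integer $K$ of [6] cannot be chosen independently of the sets, even for the objective inequality alone.

Our upper bound is proved for constant step-sizes only, and the dimension in the matching lower bound grows with $N$.

**Relation with previous works**: String-averaging is due to Censor, Elfving and Herman [5]. The closest rate results known to us fall into three groups.

**Exact projections**: Shamir and Zhang [13] proved the last-iterate bound $O(\log N/\sqrt N)$, and Harvey et al. [8] showed that the logarithm is needed. Zamani and Glineur [15] found the exact bound for constant step-sizes, and Beretta et al. [3] found its dependence on the dimension. We borrow from [13] the comparison of suffix averages, and from [8] the use of a new coordinate at each step that then slowly decays. Recovering the sets and the objective from a prescribed orbit is convex interpolation, as in [14].

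**Feasibility updates and bilevel methods**: Nedić and Necoara [10] and Pang [11] obtain rates for methods with feasibility updates under linear regularity conditions, whose constants enter the bounds. A simultaneous projection is a gradient step for a proximity function, so that case belongs to simple bilevel optimization. There, without growth conditions, rates for the outer objective typically concern the best or an averaged iterate [4, 9]. For strings of length three or more, no proximity function describes even the limit cycles [2].

**Products of linear projections**: Confining a numerical range to a sector is a known tool for cyclic projections onto subspaces [7, 1, 12]. Here the sets are arbitrary convex sets, and the sector belongs to a finite matrix that depends only on the strings and weights.

**Paper layout**: Section 2 defines the method and its angle. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 treats variable strings and normalized subgradients.

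## 2 The string-averaging operator and its angle

A *string* is a vector $t=(t_1,\dots,t_{\ell(t)})$ with entries in $\{1,\dots,m\}$. Let $\Omega$ be a finite set of strings in which every index occurs, and let the weights $w(t)>0$ sum to one. With $P_i=P_{C_i}$, put
$$P_{\Omega,w}=\sum_{t\in\Omega}w(t)P_{t_{\ell(t)}}\cdots P_{t_1}.$$

**Algorithm 1 (SA-PSM with fixed strings and weights).**

**Initialization**: choose $x^0\in H$ and $\alpha>0$.

**Iterative step**: given $x^k$, choose any $s^k\in\partial\phi(x^k)$ and set $x^{k+1}=P_{\Omega,w}(x^k-\alpha s^k)$.

Throughout, $X\lesssim Y$ means $X\le cY$ with a constant $c>0$ that depends only on $(\Omega,w)$. The left side may be negative.

Let $E=\{(t,j)\mid t\in\Omega,\ 1\le j\le\ell(t)\}$. Equip $\mathbf H=H^E$ with the inner product $\langle r,r'\rangle=\sum_{(t,j)\in E}w(t)\langle r_{t,j},r'_{t,j}\rangle$, and define
$$Sr=\sum_{(t,j)\in E}w(t)r_{t,j},\qquad(\Lambda r)_{t,j}=\sum_{i\le j}r_{t,i},\qquad A=\Lambda-S^*S .$$
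All components of $S^*x$ equal $x$, and $SS^*=\sigma I$ with $\sigma=\sum_tw(t)\ell(t)\ge1$. Expanding the squares gives $2\langle r,\Lambda r\rangle=\|r\|^2+\sum_tw(t)\|\sum_jr_{t,j}\|^2$. Hence
$$\langle r,Ar\rangle\ge\tfrac12\|r\|^2-\|Sr\|^2.\tag{2}$$

For $y\in H$ let $p_{t,0}=y$ and $p_{t,j}=P_{t_j}p_{t,j-1}$ be the points visited along the strings, and let $r_{t,j}=p_{t,j-1}-p_{t,j}$. This defines $p(y),r(y)\in\mathbf H$, and
$$P_{\Omega,w}y=y-Sr(y),\qquad p(y)=S^*y-\Lambda r(y)=S^*P_{\Omega,w}y-Ar(y).\tag{3}$$

**Definition 2.** For $\zeta\in\mathbb C^E$ let
$$\mathfrak q(\zeta)=\sum_{t\in\Omega}w(t)\sum_{i\le j}\overline{\zeta_{t,j}}\,\zeta_{t,i}.$$
The *angle* $\theta$ of $(\Omega,w)$ is the maximum of $|\arg\mathfrak q(\zeta)|$ over all $\zeta\ne0$ with $\sum_{(t,j)}w(t)\zeta_{t,j}=0$. If there is no such $\zeta$, we set $\theta=0$. We put $\beta=1+2\theta/\pi$ and $a=2-\beta$.

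The real part of $\mathfrak q$ is positive definite, so $\theta<\pi/2$. Thus $0<a\le1$ and
$$\theta+a\pi/2=\pi/2.\tag{4}$$

**Lemma 3.** *If $\Omega$ is a single string of length $q\ge2$, then $\beta=2-2/q$. In general, if the longest string has length $q$, then $\beta\le2-2/(q+1)$, with equality if two strings have length $q$.*

**Proof.** On $n$-periodic sequences, $n\geq 2$, consider the form $\sum_{j\bmod n}\overline{(Z_j-Z_{j-1})}Z_j$. It does not change when a constant is added to $Z$. The discrete Fourier transform diagonalizes it, with eigenvalues $1-e^{2\pi\mathrm ik/n}$. Its largest absolute argument is therefore $\pi/2-\pi/n$.

Let $Z_j$ be the partial sums of $\zeta$ along a string, with $Z_0=0$. For a single string the constraint reads $Z_q=0$, so $\mathfrak q$ is the above form with $n=q$. In general, setting $Z_{\ell(t)+1}=0$ shows that the string $t$ contributes $w(t)$ times the form with $n=\ell(t)+1$. This gives the inequality. If $t$ and $t'$ have length $q$, take a vector $\zeta$ that is extremal for $n=q+1$. Place $\zeta/w(t)$ on $t$, $-\zeta/w(t')$ on $t'$, and zero elsewhere. ∎

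## 3 Main convergence result for fixed strings and weights

**Condition 4.** There are $z\in C$ and $D,G>0$ such that all iterates lie in the closed ball $B(z,D)$, and $\phi$ is $G$-Lipschitz on a neighborhood of this ball.

If every string contains a set lying in $B(0,M)$, as assumed in [6], then $D=\max\{2M,\|x^0-z\|\}$ works for every $z\in C$.

**Theorem 5.** *There are $c_1,c_2>0$, depending only on $(\Omega,w)$, such that every sequence generated by Algorithm 1 under Condition 4 satisfies, for all $N\ge2$,*
$$\phi(x^N)-\phi(z)+\frac{c_1}{\alpha}\max_i d(x^N,C_i)^2\le c_2\Big(\frac{D^2}{\alpha N}+\alpha G^2(\log N)^\beta\Big).$$

Since $\phi(x^N)-\phi(z)\ge-GD$, the choice $\alpha=D/(G\sqrt N)$ gives
$$\phi(x^N)-\phi(z)\lesssim GD(\log N)^\beta N^{-1/2},\qquad\max_id(x^N,C_i)\lesssim DN^{-1/4}.$$
The objective estimate is necessarily one-sided. The iterates may be infeasible, and Section 5 exhibits stationary iterates whose value is below the optimum by a fixed amount, for arbitrarily small $\alpha$.

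The proof uses three lemmas. Put $\varepsilon=\alpha G$ and, for $k\ge1$,
$$y^k=x^{k-1}-\alpha s^{k-1},\qquad r^k=r(y^k),\qquad f_k=\alpha(\phi(x^k)-\phi(z)).$$
We add an index $*$ with $x^*=y^*=z$, $r^*=0$ and $f_*=0$. Intervals in this section consist of integers. For $J=(b,b+n]$ with $b\ge0$ and $n\ge1$, let $\bar f_J$ and $\bar r_J$ be the means of $f_k$ and $r^k$ over $J$, and let
$$\operatorname{osc}(J)=\varepsilon^2+n^{-1}\max_{k\in J}\|x^k-x^b\|^2 .$$

**Lemma 6.** *For $J=(b,b+n]$, $i\ge1$ and $j\in\{*,1,2,\dots\}$,*
$$\|x^{b+n+i}-x^{b+n}\|^2+\sum_{k\in J}\|r^{k+i}-r^k\|^2\le\|x^{b+i}-x^b\|^2+4n\varepsilon^2,\tag{5}$$
$$\sum_{k\in J}\big[f_k-f_j+\langle r^k,A(r^k-r^j)\rangle\big]\le\|x^b-x^j\|^2-\tfrac14\|x^{b+n}-x^j\|^2+2n\varepsilon^2,\tag{6}$$
$$\sum_{k\in J}\|r^k-\bar r_J\|^2\le4n\operatorname{osc}(J),\tag{7}$$
$$\bar f_J-f_j+\langle\bar r_J,A(\bar r_J-r^j)\rangle\lesssim\operatorname{osc}(J)+n^{-1}\|x^b-x^j\|^2.\tag{8}$$

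**Proof.** Firm nonexpansiveness of the projections, convexity of $\|\cdot\|^2$ and monotonicity of $\partial\phi$ give
$$\|x^k-x^l\|^2+\|r^k-r^l\|^2\le\|y^k-y^l\|^2\le\|x^{k-1}-x^{l-1}\|^2+4\varepsilon^2 .$$
Summing with $l=k+i$ proves (5).

The variational inequality for projections gives $\langle r^k,p(y^k)-p(y^j)\rangle\ge0$. By (3), this says $\langle r^k,A(r^k-r^j)\rangle\le\langle y^k-x^k,x^k-x^j\rangle$. The subgradient inequality says $f_k-f_j\le\langle x^k-y^{k+1},x^k-x^j\rangle$. Hence the $k$th summand in (6) is at most
$$\langle y^k-y^{k+1},x^k-x^j\rangle=\tfrac12\big(\|y^k-x^j\|^2-\|y^{k+1}-x^j\|^2-\|y^k-x^k\|^2+\|y^{k+1}-x^k\|^2\big).$$
Sum over $J$ and use $\|y^{k+1}-x^k\|\le\varepsilon$. The two end terms satisfy $\frac12\|y^{b+1}-x^j\|^2\le\|x^b-x^j\|^2+\varepsilon^2$ and $\frac12\|y^{b+n+1}-x^j\|^2\ge\frac14\|x^{b+n}-x^j\|^2-\frac12\varepsilon^2$. This proves (6).

The left side of (7) equals $n^{-1}\sum_{k<l}\|r^k-r^l\|^2$, summed over $k,l\in J$. So (7) follows from (5). Finally, the left side of (6) equals $n$ times the left side of (8), plus $\sum_{k\in J}\langle r^k-\bar r_J,A(r^k-\bar r_J)\rangle$. Thus (6) and (7) give (8). ∎

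The next lemma shows that $h$ late iterations move the point by at most about $\varepsilon\sqrt h$. Its proof is an absorption argument of the kind familiar from elliptic regularity theory.

**Lemma 7.** *Let $\psi(k,h)=\varepsilon^2+D^2h^{1/2}k^{-3/2}$. Then $\|x^{k+h}-x^k\|^2\lesssim h\,\psi(k,h)$ for all $k,h\ge1$.*

**Proof.** Let $\Gamma$ be the supremum of the ratios $\|x^{k+h}-x^k\|^2/(h\psi(k,h))$. It is at most $4D^2/\varepsilon^2$, hence finite. We show that for every integer $\nu\ge1$,
$$\Gamma\lesssim\nu^{3/2}+\nu^{-1/4}\Gamma,\tag{9}$$
with a constant independent of $\nu$. A large $\nu$ then proves the lemma. In proving (9) we may assume $\Gamma\ge\nu$.

Fix $k,h$ and write $\psi=\psi(k,h)$. If $k<4\nu h$, the ratio is at most $32\nu^{3/2}$. Otherwise put $n=\nu h$, $b=k-2n\ge k/2$ and $J=(b,b+3n]$. The definition of $\Gamma$ gives $\operatorname{osc}(J)\lesssim\Gamma\nu^{1/2}\psi$. By (7) and (5),
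$$\sum_{j\in J}\|r^j-\bar r_J\|^2\lesssim n\Gamma\nu^{1/2}\psi,\qquad\sum_{j\in J}\|r^{j+i}-r^j\|^2\lesssim h\Gamma\psi\quad(1\le i\le h).\tag{10}$$

Let $F_j=f_j+\langle\bar r_J,Ar^j\rangle+\text{const}$, with the constant chosen so that $\min_JF_j=0$. Applying (8) at a minimizing index gives $\sum_JF_j\lesssim n\Gamma\nu^{1/2}\psi$. Split $(b,b+n]$ into $\nu$ blocks of length $h$. One of them, say $(b',b'+h]$, satisfies
$$\sum_{b'<j\le b'+h}F_j\lesssim h\Gamma\nu^{1/2}\psi.\tag{11}$$

For $j\in(b',k]$, inequality (6) on the interval $(j,j+h]\subseteq J$ reads
$$\tfrac14\|x^{j+h}-x^j\|^2\le2h\varepsilon^2+\sum_{i=1}^h\big[F_j-F_{j+i}-\langle r^{j+i}-\bar r_J,A(r^{j+i}-r^j)\rangle\big].$$
Sum over these $j$, whose number is between $n$ and $2n$. For each $i$, the terms $F_j-F_{j+i}$ telescope to at most the sum in (11), because $F\ge0$ on $J$. For each $i$, the inner products contribute $\lesssim h\Gamma\nu^{3/4}\psi$, by (10) and the Cauchy–Schwarz inequality. Hence some $j\in(b',k]$ satisfies
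$$\|x^{j+h}-x^j\|^2\lesssim h\varepsilon^2+h\Gamma\nu^{-1/4}\psi .$$
By (5), $\|x^{k+h}-x^k\|^2\le\|x^{j+h}-x^j\|^2+8\nu h\varepsilon^2$. This proves (9). ∎

The angle enters the upper bound only through the following lemma.

**Lemma 8.** *Let $g_1,\dots,g_L\in\ker S$ and $Q(j,l)=\sum_{j<u\le v\le l}\langle g_u,Ag_v\rangle$. If $Q(j,l)\le l-j$ whenever $0\le j<l\le L$, then*
$$-Q(0,L)\lesssim L^\beta\qquad\text{and}\qquad\|g_1+\dots+g_L\|^2\lesssim L^\beta .$$

**Proof.** Define $\kappa_i$ by $(1-\xi)^{-a}=\sum_{i\ge0}\kappa_i\xi^i$. Then $\kappa_0=1$ and $\kappa_i-\kappa_{i+1}=(1-a)\kappa_i/(i+1)$. The sequence is therefore positive, nonincreasing and convex, and it has order $(i+1)^{a-1}$.

We first show that every finite sequence $g$ in $\ker S$ satisfies
$$\Phi(g):=\sum_{u\le v}\kappa_{v-u}\langle g_u,Ag_v\rangle\ge0.\tag{12}$$
Complexify, with the inner product conjugate-linear in its first argument, and put $\hat g(\omega)=\sum_vg_ve^{\mathrm iv\omega}$. Expansion in an orthonormal basis of $H$ writes $\langle\hat g,A\hat g\rangle$ as a sum of values of $\mathfrak q$ at vectors satisfying the constraint in Definition 2. It therefore lies in the sector $|\arg|\le\theta$. For $0<\varrho<1$, the number $(1-\varrho e^{-\mathrm i\omega})^{-a}$ lies in the sector $|\arg|\le a\pi/2$. By (4), the product of the two has nonnegative real part. Integrating over $\omega\in[0,2\pi]$ and letting $\varrho\to1$ gives (12).

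By convexity,
$$\kappa_i-\kappa_L=\sum_{n=1}^LW_n(n-i)_+\qquad(0\le i\le L),$$
with $W_n\ge0$ and $\sum_nnW_n=1-\kappa_L$. A pair $u\le v$ lies in exactly $(n-v+u)_+$ intervals of $n$ consecutive integers. Summing the hypothesis over the intersections of all intervals of this length with $[1,L]$ gives
$$\sum_{u\le v}(n-v+u)_+\langle g_u,Ag_v\rangle\le nL .$$
Consequently,
$$0\le\Phi(g)\le(1-\kappa_L)L+\kappa_LQ(0,L)\le L.\tag{13}$$
Thus $-Q(0,L)\le L/\kappa_L\lesssim L^{2-a}=L^\beta$.

For the second assertion put $\gamma_v=\kappa_v+\dots+\kappa_{v+L-1}$ and $Z_l=\sum_{v=1}^l\gamma_vg_v$ for $l\le L$. By (13), $\Phi(g_1,\dots,g_l)\le l$. Apply (12) to this sequence preceded by $L$ copies of a vector $g_0\in\ker S$. With $c>0$ depending only on $(\Omega,w)$, we get
$$0\le cL^{1+a}\|g_0\|^2+\langle g_0,AZ_l\rangle+L .$$
Taking $g_0=-Z_l/(4cL^{1+a})$ and using (2) yields $\|Z_l\|^2\le16cL^{2+a}$. The $\gamma_v$ are nonincreasing and $\gamma_L\gtrsim L^a$. Summation by parts now gives $\|\sum_{v=1}^Lg_v\|\le2\max_l\|Z_l\|/\gamma_L\lesssim L^{\beta/2}$. ∎

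**Proof of Theorem 5.** Let $L=\lfloor\log_2N\rfloor$ and $\mathcal E=D^2/N+\varepsilon^2L^\beta$. For $1\le j\le L$ put
$$J_j=(N-2^{L-j},N],\qquad\psi_j=\varepsilon^2+2^{-j/2}D^2/N,$$
and write $\bar f_j,\bar r_j$ for the means over $J_j$. Note that $\bar f_L=f_N$, $\bar r_L=r^N$ and $\sum_j\psi_j\lesssim\mathcal E$.

Lemma 7 gives $\operatorname{osc}(J_j)\lesssim\psi_j$. By (7), the increments $g_j=\bar r_j-\bar r_{j-1}$, $j\ge2$, satisfy $\|g_j\|^2\lesssim\psi_j$. Since $\|Sr^k\|\le\varepsilon+\|x^k-x^{k-1}\|$, Lemma 7 also gives
$$\|S\bar r_j\|^2\lesssim\psi_L.\tag{14}$$
Apply (8) on $J_j$ and average the reference index over $J_l$. This yields
$$\bar f_j-\bar f_l+\langle\bar r_j,A(\bar r_j-\bar r_l)\rangle\lesssim\psi_j\qquad(l\ge\max\{1,j-1\}).\tag{15}$$
Inequality (8) on $J_1$, with reference index $*$, yields
$$\bar f_1+\langle\bar r_1,A\bar r_1\rangle\lesssim\psi_1.\tag{16}$$

For $1\le j\le l\le L$ define $Q(j,l)$ from these $g_v$ by the formula in Lemma 8. Summing (15) over the pairs $(v,v-1)$ with $j<v\le l$ gives
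$$\bar f_l-\bar f_j+\langle\bar r_j,A(\bar r_l-\bar r_j)\rangle+Q(j,l)\lesssim\sum_{j<v\le l}\psi_v.\tag{17}$$
For $j<l$, adding (15) for the pair $(j,l)$ cancels the first three terms, so
$$Q(j,l)\lesssim\sum_{j<v\le l}\psi_v.\tag{18}$$

To use Lemma 8 we project onto $\ker S$. Let $\eta_j$ be the component of $\bar r_j$ orthogonal to $\ker S$. By (14) and $SS^*=\sigma I$, we have $\|\eta_j\|^2\lesssim\psi_L$. Let $g_v^0=g_v-\eta_v+\eta_{v-1}$, and let $Q^0$ be the corresponding sums. Then
$$|Q(j,l)-Q^0(j,l)|=\Big|\sum_{j<v\le l}\big(\langle\eta_v-\eta_j,Ag_v\rangle+\langle g_v^0,A(\eta_l-\eta_{v-1})\rangle\big)\Big|\lesssim\sum_{j<v\le l}\psi_v.\tag{19}$$

Let $j_0$ be the first index with $\psi_{j_0}\le2\varepsilon^2$, or $j_0=L$ if there is none. If $j_0<L$, then (18) and (19) allow us to apply Lemma 8 to $g^0_{j_0+1},\dots,g^0_L$, divided by a constant multiple of $\varepsilon$. Using (19) and the bound on $\eta_j$ again, we obtain
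$$-Q(j_0,L)\lesssim\mathcal E,\qquad\|\bar r_L-\bar r_{j_0}\|^2\lesssim\mathcal E .$$
Both bounds are trivial if $j_0=L$. For $v<j_0$ we have $\psi_v\le2^{1-v/2}D^2/N$. Hence $\sum_{1<v\le j_0}\|g_v\|\lesssim\mathcal E^{1/2}$, and so $|Q(1,j_0)|+\|\bar r_{j_0}-\bar r_1\|^2\lesssim\mathcal E$. Since
$$Q(1,L)=Q(1,j_0)+Q(j_0,L)+\langle\bar r_{j_0}-\bar r_1,A(\bar r_L-\bar r_{j_0})\rangle,$$
it follows that $-Q(1,L)\lesssim\mathcal E$ and $\|r^N-\bar r_1\|^2\lesssim\mathcal E$.

Now add (16) to (17) for the pair $(1,L)$:
$$f_N+\langle\bar r_1,A\bar r_1\rangle+\langle\bar r_1,A(r^N-\bar r_1)\rangle\lesssim\mathcal E .$$
By (2), (14) and Young's inequality, $f_N+\frac14\|\bar r_1\|^2\lesssim\mathcal E$. Hence $f_N+\frac18\|r^N\|^2\lesssim\mathcal E$. Every index $i$ occurs in a string, so (3) gives $d(x^N,C_i)\lesssim\|r^N\|$. Division by $\alpha$ completes the proof. ∎

## 4 The exponent is attained

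**Theorem 9.** *Let $m\ge2$ and let each index occur exactly once in $\Omega$. Let $N\ge2$, $D,G>0$ and $D/(GN)\le\alpha\le D/(GN^{1/4})$. Then in some Euclidean space there are polytopes $C_i\subseteq B(0,D)$ containing $0$, a convex $G$-Lipschitz function $\phi\ge0$ with $\phi(0)=0$, and a run of Algorithm 1 in $B(0,D)$, such that*
$$\phi(x^N)\gtrsim\frac{D^2}{\alpha N}+\alpha G^2(\log N)^\beta .$$

The displacements $r^k$ of the example will follow a curve that is extremal for Lemma 8.

**Lemma 10.** *Let $m\geq 2$ and $L\ge\log(3/2)$. There are a Hilbert space $Y$, a curve $\rho:[0,\infty)\to\ker S\subseteq Y^E$ with $\rho(0)=0$ and $\|\dot\rho\|\lesssim1$, and a function $f:[0,L]\to[0,\infty)$ with $f(0)=0$ and $f(L)\gtrsim L^\beta$, with the following property. The quantity*
$$\Psi(\tau,\tau')=f(\tau)-f(\tau')+\langle\rho(\tau),A(\rho(\tau)-\rho(\tau'))\rangle$$
*is nonpositive for $\tau\le\tau'$ and is $\lesssim1+(\tau-\tau')^2$ for $\tau>\tau'$.*

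**Proof.** By scaling and, if necessary, conjugating an extremal vector in Definition 2, choose $\zeta$ with $\mathfrak q(\zeta)=e^{\mathrm i\theta}$. Let $\mu$ be the Gamma distribution with shape $a$ and scale $1$, so that $\int e^{\mathrm i\omega\lambda}d\mu(\omega)=(1-\mathrm i\lambda)^{-a}$. Let $Y=L^2(\mu;\mathbb C)$, regarded as a real space. Define $\rho$ by $\rho(0)=0$ and
$$\dot\rho_{t,j}(\tau)(\omega)=\zeta_{t,j}\,e^{\mathrm i(\omega+1/L)\tau}.$$
For $0\le\lambda\le L$, (4) gives
$$\begin{aligned}\langle\dot\rho(\tau),A\dot\rho(\tau+\lambda)\rangle&=\operatorname{Re}\big[e^{\mathrm i(\theta+\lambda/L)}(1-\mathrm i\lambda)^{-a}\big]\\&=\frac{\sin(a\operatorname{arccot}\lambda-\lambda/L)}{(1+\lambda^2)^{a/2}}\le\frac{\operatorname{arccot}\lambda-\lambda/(2L)}{(1+\lambda^2)^{a/2}}.\end{aligned}\tag{20}$$
The integral $c_0=\int_0^\infty(1+\lambda^2)^{-a/2}\operatorname{arccot}\lambda\,d\lambda$ is finite because $a>0$. Put $f(\tau)=c_0\tau-\int_0^\tau\langle\rho,A\dot\rho\rangle$. Then
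$$\Psi(\tau,\tau')=\int_\tau^{\tau'}\big[\langle\rho(s)-\rho(\tau),A\dot\rho(s)\rangle-c_0\big]\,ds .$$
The bound for $\tau>\tau'$ follows from $\|\dot\rho\|\lesssim1$. For $\tau\le\tau'$, integrating (20) twice gives
$$\Psi(\tau,\tau')\le-\frac{(\tau'-\tau)^3}{12L(1+L^2)^{a/2}}.$$
Since $f(\tau)=-\Psi(0,\tau)$, this also proves the assertions about $f$. ∎

**Proof of Theorem 9.** It suffices to obtain each of the two terms separately. For the first, take $C_i=[-D,D]\subset\mathbb R$, $\phi(x)=D|x|/(2\alpha N)$ and $x^0=D$. Then $\phi(x^N)=D^2/(4\alpha N)$.

For the second term we construct a run of $n\ge1$ iterations with step-size one, and then rescale. By assumption, we may label the sets by the positions $\iota\in E$. For $0\le k\le n+1$ put
$$d_k=n+2\sqrt n-k,\qquad\tau_k=\log(d_0/d_k),\qquad L=\tau_n=\log(1+\sqrt n/2).$$
Then $0<\tau_k-\tau_{k-1}\le n^{-1/2}$. Take $\rho$ and $f$ from Lemma 10, and put $\rho^k=\rho(\tau_k)$ and, for $k\le n$, $f_k=f(\tau_k)$.

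*Step 1: interpolation.* A *configuration* is a family $x^k\in H$, $r^k\in\mathbf H$, $0\le k\le n+1$, with $x^0=0$ and $r^0=0$. For $0\le k,l\le n$ define
$$p^k=S^*x^k-Ar^k,\qquad s^k=x^k-x^{k+1}-Sr^{k+1},$$
$$U_\iota(k,l)=\langle r^k_\iota,p^k_\iota-p^l_\iota\rangle,\qquad V(k,l)=\langle s^k,x^k-x^l\rangle .$$
Suppose that
$$U_\iota(k,l)\ge0\quad\text{and}\quad V(k,l)\ge f_k-f_l\qquad\text{for all }\iota\text{ and all }k\ne l.\tag{21}$$
Define
$$C_\iota=\operatorname{conv}\{p_\iota^0,\dots,p_\iota^n\},\qquad\phi(x)=\max\Big\{0,\ \max_{0\le k\le n}\big(f_k+\langle s^k,x-x^k\rangle\big)\Big\}.$$
Then $0\in C_\iota$, $\phi(x^k)=f_k$, $s^k\in\partial\phi(x^k)$ and $P_{C_\iota}(p^k_\iota+r^k_\iota)=p^k_\iota$. For $k\geq1$ we have $p^k=S^*y^k-\Lambda r^k$, where $y^k=x^{k-1}-s^{k-1}$. Induction along each string shows that $r(y^k)=r^k$, and so $P_{\Omega,w}y^k=x^k$. Thus $x^0,\dots,x^n$ is a run of Algorithm 1 with $\alpha=1$.

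The quantities $U_\iota$ and $V$ add under orthogonal sums of configurations and scale quadratically. Also, $U_\iota(0,l)=0$ always holds. We obtain (21) by combining three configurations. In each, $u_1,\dots,u_{n+1}$ is the standard basis of a separate copy of $\mathbb R^{n+1}$.

*Step 2: a configuration that carries the curve.* In $\mathbb R^{n+1}\oplus Y$ take
$$x^k=(u_1+\dots+u_k,\,0),\qquad r_\iota^k=(v_\iota^k,\rho_\iota^k),\qquad v_\iota^k=\sum_{i=1}^n\big\langle\rho_\iota^k,(A(\rho^i-\rho^{i-1}))_\iota\big\rangle u_i .$$
Then $\|v^k\|^2\lesssim(L+1)^3n^{-1/2}\lesssim1$ and $s^k=(-u_{k+1}-Sv^{k+1},0)$. The coefficients of $v^k_\iota$ telescope, which gives
$$U_\iota(k,l)=-\langle v_\iota^k,(A(v^k-v^l))_\iota\rangle,\qquad V(k,l)=\mathbf 1_{l>k}-\langle\rho^{k+1},A(\rho^k-\rho^l)\rangle .$$
Replacing $\rho^{k+1}$ by $\rho^k$ changes the last expression by $O(Ln^{-1/2})=O(1)$. Lemma 10 therefore yields
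$$-U_\iota(k,l)\lesssim1,\qquad f_k-f_l-V(k,l)\lesssim1+\mathbf 1_{l<k}(\tau_k-\tau_l)^2.\tag{22}$$

*Step 3: two configurations that absorb these defects.* First take $x^k=u_k$ and $r^k=S^*u_k/(2m)$ for $k\ge1$. Then
$$p^k_{t,j}=\Big(1-\frac{j-\sigma}{2m}\Big)x^k,\qquad s^k=x^k-\Big(1+\frac\sigma{2m}\Big)u_{k+1}.$$
Hence $V(0,l)\ge0$, and
$$U_\iota(k,l)\ge\frac1{4m},\qquad V(k,l)\ge1\qquad(k\ge1,\ l\ne k).\tag{23}$$

Next take $r^k=0$ and $x^k=\sum_{i=1}^k\big(4+(d_k/d_i)^{3/4}\big)u_i$. Here $U_\iota=0$ and
$$s^k=\delta_k\sum_{i=1}^kd_i^{-3/4}u_i-5u_{k+1},\qquad\delta_k=d_k^{3/4}-d_{k+1}^{3/4}\in\big[\tfrac34d_k^{-1/4},\,d_k^{-1/4}\big].$$
Since $\sum_{i=1}^kd_i^{-3/2}\le3d_k^{-1/2}$, we have $\|s^k\|\le6$. For $l>k$, every coordinate contributes nonnegatively to $V(k,l)$, and coordinate $k+1$ gives
$$V(k,l)\ge20.\tag{24}$$
For $l<k$, the inequality $d_l^{3/4}-d_k^{3/4}\le(k-l)d_l^{-1/4}$ gives
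$$\begin{aligned}V(k,l)&\ge\delta_k\Big[4(k-l)d_l^{-3/4}-(d_l^{3/4}-d_k^{3/4})\sum_{i=1}^ld_i^{-3/2}\Big]\ge\delta_k(k-l)d_l^{-3/4}\\&\ge\tfrac34\big((d_l/d_k)^{1/4}-1\big)\ge\tfrac3{128}(\tau_k-\tau_l)^2.\end{aligned}\tag{25}$$

*Step 4: assembly.* Multiply the two configurations of Step 3 by a large constant depending only on $(\Omega,w)$, and form their orthogonal sum with that of Step 2. By (22)–(25), the result satisfies (21). We restrict it to the finite-dimensional span of its vectors. For some constant $c=c(\Omega,w)$, it satisfies $\|s^k\|\le c$ and $\|p^k_\iota\|\le c\sqrt n$. Moreover, $\phi(x^n)=f(L)\gtrsim L^\beta$.

Take $n=\lfloor\sqrt N\rfloor$ and $\lambda=\alpha G/c$. Replace $C_\iota$ by $\lambda C_\iota\subseteq B(0,D)$, and $\phi$ by the $G$-Lipschitz function $(\lambda^2/\alpha)\phi(\cdot/\lambda)$. The points $\lambda x^k$ form a run with step-size $\alpha$. Precede it by $N-n$ iterations at the origin with the zero subgradient. The final value is $\gtrsim\alpha G^2(\log N)^\beta$. ∎

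Outside the range of step-sizes in Theorem 9, the worst-case error is $\gtrsim GDN^{-1/4}$. To see this, take $C_i=[-D,D]$ and $\phi(x)=G|x|/2$. For small $\alpha$ start at $D$, and for large $\alpha$ leave the origin at the last iteration. Thus, when the strings partition the constraints, the best constant step-size gives a worst-case error of exact order
$$GD\,(\log N)^{\beta/2}/\sqrt N,$$
and $\alpha=D/\big(G\sqrt N(\log N)^{\beta/2}\big)$ attains it.

## 5 Variable strings and normalized subgradients

We return to the iteration (1) of [6].

**Theorem 11.** *Suppose either that $\alpha_k\equiv\alpha$ is sufficiently small and $N\ge5/\alpha$, or that $\alpha_k=(k+1)^{-1/2}$ and $N$ is sufficiently large. In each of the following settings there are twelve compact convex sets in $B(0,5)$ with a common point, and a run of (1), such that $\phi(x^N)>\min_C\phi+1/4$.*

*(i) The space is $\mathbb R^4$ and $\phi$ is linear with unit gradient, so normalization has no effect. Each iteration uses one string, a permutation of the indices, and this string changes only once.*

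*(ii) The space is $\mathbb R^5$, $\phi$ is convex and $3$-Lipschitz, and the string is always $(1,\dots,12)$.*

**Proof.** First let $\alpha_k\equiv\alpha$. Put $\vartheta=5\pi/12$ and $\delta^2=\alpha/(24\cos\vartheta)$. In $\mathbb C^2=\mathbb R^4$ define
$$u_j=\frac{(1,\delta e^{\pi\mathrm ij/6})}{\sqrt{1+\delta^2}},\qquad C_j=\{\xi u_j\mid\xi\in\mathbb C,\ |\xi|\le4\},\qquad\phi(v)=\operatorname{Re}v_1 .$$
Then $C=\{0\}$. For $|\xi|\le4$ and indices modulo $12$, we have $P_{j+1}(\xi u_j)=\lambda\xi u_{j+1}$ and $P_{j-1}(\xi u_j)=\bar\lambda\xi u_{j-1}$, where
$$\lambda=\frac{1+\delta^2e^{-\pi\mathrm i/6}}{1+\delta^2},\qquad\lambda^{12}=1-\alpha e^{\mathrm i\vartheta}+O(\alpha^2).$$
As long as $|\xi|\le4-\alpha$, an iteration with the string $(1,\dots,12)$ acts on the point $\xi u_{12}$ by
$$\xi\mapsto\lambda^{12}\xi-\alpha\lambda^{11}(1+\delta^2)^{-1/2}.$$
Its fixed point is $\xi_*=-e^{-\mathrm i\vartheta}+O(\alpha)$. The string $(11,10,\dots,1,12)$ gives the same map with $\bar\lambda$ in place of $\lambda$, with fixed point $\bar\xi_*$.

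(i) Start at $\xi_*u_{12}$ with the first string. Switch to the second for the last $n=\lfloor3\pi/(2\alpha\sin\vartheta)\rfloor\le N$ iterations. Throughout, $|\xi|\le3|\xi_*|\le4-\alpha$. The final coefficient is $\bar\xi_*+\bar\lambda^{12n}(\xi_*-\bar\xi_*)$. As $\alpha\to0$,
$$\phi(x^N)\to-\cos\vartheta+2\sin\vartheta\,e^{-(3\pi/2)\cot\vartheta}>0.28 .$$

(ii) Use the sets $C_j\times[-1,1]$ and the function $\phi(v,b)=\operatorname{Re}v_1+\sqrt8\,|b|$, whose constrained minimum is $0$. The run stays at $(\xi_*u_{12},0)$ as long as the last coordinate of the subgradient is chosen to be $0$. In the last $n=\lfloor(\pi-\vartheta)/(\alpha\sin\vartheta)\rfloor$ iterations choose subgradients with last coordinate $\pm\sqrt8$, which is always possible. They have norm $3$, so $v$ now moves with step-size $\alpha/3$. Its final coefficient is $\frac13\xi_*+\frac23\lambda^{12n}\xi_*$, whose real part tends to
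$$-\tfrac13\cos\vartheta+\tfrac23e^{-(\pi-\vartheta)\cot\vartheta}>0.32 .$$

Finally, let $\alpha_k=(k+1)^{-1/2}$. Use the same sets, starting points and switching times with $\alpha=N^{-1/2}$. On $C_{12}$, each constant-step iteration is a contraction with factor $|\lambda|^{12}\le1-\alpha/4$. Changing the step-size perturbs it by at most $|\alpha_k-\alpha|$. Compare the two runs over the last $\lfloor N^{2/3}\rfloor$ iterations. Their final $\mathbb C^2$-components differ by at most
$$8(1-\alpha/4)^{\lfloor N^{2/3}\rfloor}+O(N^{-1/6}),$$
which tends to zero. Both conclusions therefore persist. ∎

## References

[1] C. Badea and D. Seifert, Ritt operators and convergence in the method of alternating projections, *J. Approx. Theory* 205 (2016).

[2] J.-B. Baillon, P. L. Combettes and R. Cominetti, There is no variational characterization of the cycles in the method of periodic projections, *J. Funct. Anal.* 262 (2012).

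[3] G. Beretta, T. Cesari, R. Colomboni and A. Paudice, A minimax analysis of the last iterate of the subgradient method in finite dimension, arXiv:2607.15980.

[4] R. I. Boţ, E. Chenchene, E. R. Csetnek and D. A. Hulett, Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics, arXiv:2505.14389.

[5] Y. Censor, T. Elfving and G. T. Herman, Averaging strings of sequential iterations for convex feasibility problems, in: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001.

[6] Y. Censor and A. J. Zaslavski, String-averaging projected subgradient methods for constrained minimization, arXiv:1308.6378.

[7] B. Delyon and F. Delyon, Generalization of von Neumann's spectral sets and integral representation of operators, *Bull. Soc. Math. France* 127 (1999).

[8] N. J. A. Harvey, C. Liaw, Y. Plan and S. Randhawa, Tight analyses for non-smooth stochastic gradient descent, *Proc. COLT*, 2019.

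[9] R. Merchav and S. Sabach, Convex bi-level optimization problems with non-smooth outer objective function, arXiv:2307.08245.

[10] A. Nedić and I. Necoara, Random minibatch subgradient algorithms for convex problems with functional constraints, arXiv:1903.02117.

[11] C. H. J. Pang, First order constrained optimization algorithms with feasibility updates, arXiv:1506.08247.

[12] S. Reich and R. Zalas, Polynomial estimates for the method of cyclic projections in Hilbert spaces, arXiv:2205.13843.

[13] O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, *Proc. ICML*, 2013.

[14] A. B. Taylor, J. M. Hendrickx and F. Glineur, Exact worst-case performance of first-order methods for composite convex optimization, *SIAM J. Optim.* 27 (2017).

[15] M. Zamani and F. Glineur, Exact convergence rate of the last iterate in subgradient methods, arXiv:2307.11134.
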